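# A EUCLIDEAN ALGORITHM FOR THE DECOMPOSITION OF A TENSOR INTO MULTILINEAR RANK-$(M_r,N_r,\cdot)$ TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic block term decomposition with square blocks can be obtained from one generalized eigenvalue problem. Rectangular blocks provide no regular pencil. The known algebraic algorithm instead solves a large linear system, at a cost of $O(Kn^6)$ for $K$ slices of size at most $n\times n$. We show how to avoid this system when $K\ge3$ and both factor matrices have full column rank. The key step applies Euclid's algorithm to matrix pencils and turns generic $I\times J$ slices into an eigenvalue problem of order $\gcd(I,J)$.

For generic cores with a common ratio $M_r/N_r=\mu$ and $K>\mu+1/\mu$, the decomposition costs $O((K+\log n)n^\omega)$ operations and one such eigenvalue problem, where $\omega\le3$ is an exponent of matrix multiplication. The bound on $K$ is necessary for uniqueness when there are several terms. For generic cores with different ratios that satisfy the known uniqueness condition, we find the block sizes, the cores and a joint block triangular form at essentially the same cost. The factor matrices then follow exactly, at an extra cost governed by the largest block. For Gaussian cores and sufficiently many slices, they follow to any accuracy with an exponent arbitrarily close to $\omega$, however large the blocks are. The block sizes are never part of the input. All costs refer to exact arithmetic.

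**Key words.** multilinear algebra, block term decomposition, joint block diagonalization, matrix pencils, Christoffel words, Kronecker quiver

**AMS subject classifications.** 15A22, 15A23, 15A69, 16G20

## 1. Introduction

Algebraic algorithms compute a tensor decomposition by linear algebra alone, with no starting point and no local minima. The standard example is the reduction of the canonical polyadic decomposition to a generalized eigenvalue decomposition (GEVD) of two slices [17]. It is useful because it works with matrices no larger than the slices.

The block term decomposition (BTD) [7] replaces rank-1 terms by terms of low multilinear (ML) rank. Domanov, Vervliet, Evert and De Lathauwer [10] showed that a decomposition into ML rank-$(M_r,N_r,\cdot)$ terms can be computed algebraically, even if the blocks are rectangular and their sizes are unequal and unknown. Their algorithm needs the null space of an $IJK\times(I^2+J^2)$ matrix. For slices of size $1300\times800$, this matrix has more than two million columns.

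We ask whether rectangular blocks have an eigenvalue problem of their own, no larger than the slices. Two slices cannot supply one, since a generic rectangular pencil has no eigenvalues. We construct one from three or more slices. For generic blocks of ratio $13:8$ in the example above, it takes four products of pencils and has order $100$.

Theorem 2.1 gives this reduction under deterministic conditions that can be checked on the tensor. Theorem 2.2 shows that it applies to generic blocks of equal ratio, in the whole range where several such blocks are uniquely determined and $K\ge3$. Theorem 2.4 uses the same construction to separate generic blocks of different ratios. This yields a block triangular form, and Theorems 2.4 and 2.5 bound the cost of making it block diagonal.

### 1.1. Terminology and problem statement

We work over $\mathbb C$. A tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ has frontal slices $T_1,\dots,T_K$, and $n=\max(I,J)\ge2$. The column space of a matrix is denoted by $\operatorname{col}(\cdot)$. We study decompositions

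$$T_k=\sum_{r=1}^R A_rD_{r,k}B_r^{\mathrm T}=A\operatorname{blockdiag}(D_{1,k},\dots,D_{R,k})B^{\mathrm T},\qquad k=1,\dots,K,\tag{1.1}$$

in which the *core* $\mathcal D_r\in\mathbb C^{M_r\times N_r\times K}$ has ML rank $(M_r,N_r,\cdot)$. Its *shape* is $\mu_r=M_r/N_r$. As in [10], the matrices $A=[A_1\ \dots\ A_R]$ and $B=[B_1\ \dots\ B_R]$ have full column rank. After the usual orthonormal compression they are square, so we assume $I=\sum M_r$ and $J=\sum N_r$.

Let $V_r=\operatorname{col}(A_r)$, and let $W_r$ be spanned by the $r$th block of columns of $B^{-\mathrm T}$. Then

$$\mathbb C^I=\bigoplus V_r,\qquad \mathbb C^J=\bigoplus W_r,\qquad \sum_kT_kW_r=V_r.$$

These subspaces determine the terms. The problem is to find them from $\mathcal T$ alone.

For two tensors with $K$ slices, put

$$\operatorname{Hom}(\mathcal T,\mathcal T')=\{(P,Q):\ PT_k=T'_kQ\ \text{ for all }k\}.$$

The tensors are *equivalent* if this space contains a pair of nonsingular matrices. The uniqueness assumption of [10] can be written as

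$$\dim\operatorname{Hom}(\mathcal D_r,\mathcal D_s)=\begin{cases}1,&r=s,\\0,&r\ne s.\end{cases}\tag{1.2}$$

It holds if and only if $\dim\operatorname{Hom}(\mathcal T,\mathcal T)=R$.

A statement holds for *generic cores* if, for the given sizes, it holds outside a proper algebraic subset of the space of cores. It then holds for almost all complex cores and for almost all real cores. No genericity is required of $A$ and $B$.

Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses, null spaces, pivot columns, and QR and Cholesky factors can be computed within the same bound; see, e.g., [14] for elimination. In particular, compression costs $O(Kn^\omega)$. We count exact arithmetic operations, comparisons and square roots. Eigenvalue decompositions (EVDs) are taken to be exact and are listed separately. The symbol $\widetilde O$ hides powers of $\log(Kn)$.

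### 1.2. Previous results

We use two results from [10]. First, (1.2) implies that decomposition (1.1) is unique [10, Theorem 2.1]. Second, (1.2) holds for generic cores if

$$K\ge\max\Big(\max_r\lceil\mu_r\rceil+\max_r\lceil1/\mu_r\rceil,\ 3\Big)\tag{1.3}$$

[10, Theorem 2.3 and its proof]. The related work on computation falls into four groups.

1. *Special shapes.* Eigenvalue methods are known for generic square blocks [5, 7] and for blocks with a single row or column [7, 9, 16]. Grouping eigenvectors by a zero pattern, as we do, is standard for square blocks.
2. *General shapes.* The algorithm of [10] computes $\operatorname{Hom}(\mathcal T,\mathcal T)$ as a null space. This costs $O(Kn^6)$ with an SVD, and conjugate gradients would find one null vector in $O(Kn^{2+\omega})$ operations. There are also polynomial-time algorithms, valid for all inputs, for decomposing modules [8], for canonical forms over finite fields [19], and for Harder–Narasimhan filtrations [6]. We know of no earlier near-cubic algorithm for general rectangular blocks, even generic ones.
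3. *Quiver theory.* The slices form a representation of the $K$-Kronecker quiver. The criterion $K>\mu+1/\mu$ belongs to Kac's theory [15], and our reflections are those of [3]. Schofield [20] proved that the classification of generic representations of a Schur root reduces to simultaneous similarity in the order of the greatest common divisor of the dimensions. The existence of a reduction like Theorem 2.1 is therefore due to him. Our contributions are the explicit construction and its cost.
4. *Tools.* We use products of pencils as in [2] and the standard factorization of Christoffel words [4]. Related chain-shaped representations occur in Weist's work [24]. Section 6 uses operator scaling [11, 12] and a moment comparison in the manner of [13, 18].

## 2. Main results and algorithm

### 2.1. Blocks of equal shape

Let $\mu=p/q$ be in lowest terms, with $1\le\mu\le K-1$. The sequence

$$e_t=\lceil t\mu\rceil-\lceil(t-1)\mu\rceil\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$$

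has period $q$, and $e_1+\dots+e_q=p$. A *$\mu$-chain of length $\ell$* is a sequence $x_0,\dots,x_\ell\in\mathbb C^J$ such that, for some vectors $z_{t,k}$,

$$T_1x_{t-1}=T_2x_t+\sum_{k=3}^{e_t+1}T_kz_{t,k},\qquad t=1,\dots,\ell.\tag{2.1}$$

Now take $\mu=I/J$, $\ell=q$ and $g=\gcd(I,J)$, so that $I=gp$ and $J=gq$. For given $x_0$, system (2.1) has $qI$ equations and $pJ$ unknowns, so it is square. If it is nonsingular, it defines a linear map

$$\Theta:\ x_0\mapsto x_q.$$

Lemma 3.2 shows that $\Theta$ has rank at most $g$. Choose $X_0\in\mathbb C^{J\times g}$ with $\operatorname{col}(X_0)=\operatorname{col}(\Theta)$. Let $X_t\in\mathbb C^{J\times g}$ contain the $t$th vectors of the chains that start at the columns of $X_0$, and form

$$X=[X_1\ \dots\ X_q]\in\mathbb C^{J\times J},\qquad Y=[\,T_kX_t\,]_{1\le t\le q,\ 2\le k\le e_t+1}\in\mathbb C^{I\times I}.\tag{2.2}$$

The $p$ blocks of $Y$ stand side by side in a fixed order. We call $\mathcal T$ *regular* if system (2.1), $X$ and $Y$ are all nonsingular. This property does not depend on the choice of $X_0$ and is preserved by equivalence. For regular $\mathcal T$, we view

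$$C_k=Y^{-1}T_kX\tag{2.3}$$

as a $p\times q$ array of $g\times g$ blocks $C_k^{ij}$.

For $\mu=1$ we recover the GEVD, since $\Theta=T_2^{-1}T_1$. For $\mu=3/2$, the equations are $T_1x_0=T_2x_1+T_3z$ and $T_1x_1=T_2x_2$.

**THEOREM 2.1.** *Let $1\le I/J\le K-1$.*

1. *With $O((K+\log n)n^\omega)$ operations one can decide whether $\mathcal T$ is regular and, if it is, compute $\Theta$, $X$, $Y$ and all $C_k$.*
2. *If $\mathcal T$ and $\mathcal T'$ are regular and have the same size, then $\operatorname{Hom}(\mathcal T,\mathcal T')$ consists of the pairs*
$$\big(Y'(I_p\otimes Z)Y^{-1},\ X'(I_q\otimes Z)X^{-1}\big),\qquad ZC_k^{ij}=(C'_k)^{ij}Z\ \text{ for all }i,j,k.$$
3. *Let $\mathcal T$ be regular, and let the columns of $X_0$ be eigenvectors for $g$ distinct nonzero eigenvalues of $\Theta$. Join $a,a'\in\{1,\dots,g\}$ by an edge if some $C_k^{ij}$ has a nonzero $(a,a')$ entry. Then $\mathcal T$ has a decomposition satisfying (1.2), with one term for each connected component of this graph. The columns of $X$ and $Y$ that arise from the $r$th component span $W_r$ and $V_r$.*

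*Proof.* See section 3. ∎

Very elongated slices need one more operation. Suppose that $[T_1\ \dots\ T_K]$ has full row rank. Cut a basis matrix of its null space into $K$ blocks of size $J\times(KJ-I)$. These are the slices of the *reflection* $\mathcal T^\sharp$.

**Algorithm 2.1.** Computation of BTD (1.1) with blocks of equal shape.

**Require:** $\mathcal T\in\mathbb C^{I\times J\times K}$ with $I^2+J^2<KIJ$.

1. If $I<J$, transpose the slices. While $I>(K-1)J$, replace $\mathcal T$ by $\mathcal T^\sharp$.
2. Compute $\Theta$ as described in subsection 2.3.
3. Compute the EVD of the restriction of $\Theta$ to $\operatorname{col}(\Theta)$, and store the eigenvectors in $X_0$.
4. Compute the matrices (2.2) and (2.3).
5. Find $R$, $V_r$ and $W_r$ from the graph in Theorem 2.1.
6. Undo step 1, using Lemma 4.2, and return the terms.

**THEOREM 2.2.** *Let the cores in (1.1) be generic and have the same shape $\mu$; their sizes may differ. Assume that*

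$$K>\mu+1/\mu.\tag{2.4}$$

*Then the decomposition is unique. Algorithm 2.1 computes it with $O((K+\log n)n^\omega)$ operations and one EVD of order $\gcd(I,J)$. If $K\ge3$, $R\ge2$ and (2.4) fails, then the decomposition is not unique.*

*Proof.* See section 4. ∎

The theorem covers, in particular, generic sums of ML rank-$(M,N,\cdot)$ terms with $M^2+N^2<KMN$. The construction also compares two tensors.

**COROLLARY 2.3.** *Let $I^2+J^2<KIJ$. Whether a generic $I\times J\times K$ tensor is equivalent to a second, arbitrary tensor can be decided with $O((K+\log n)n^\omega)$ operations and two EVDs of order $\gcd(I,J)$.*

*Proof.* See section 4. ∎

### 2.2. Blocks of different shapes

For generic cores, the $\mu$-chains that start at zero turn out to span exactly the spaces $W_r$ with $\mu_r<\mu$. Bisection over $\mu$ then sorts the blocks by shape. In the language of quivers, it computes the Harder–Narasimhan filtration. The outcome is a counterpart, for generic cores and $K\ge3$, of the staircase form of a pencil [22].

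**THEOREM 2.4.** *Let $K\ge3$, and let the block sizes be such that generic cores satisfy (1.2); condition (1.3) is sufficient. Let the cores in (1.1) be generic.*

1. *One can compute $R$, all $M_r$ and $N_r$, and unitary matrices $U_1,U_2$ such that the matrices $U_1^{\mathrm H}T_kU_2$ are block upper triangular, with diagonal blocks forming tensors equivalent to the cores. This takes $\widetilde O(Kn^\omega)$ operations and EVDs whose orders sum to at most $\sum_r\gcd(M_r,N_r)$.*
2. *With the same EVDs, the decomposition can be computed exactly in $\widetilde O(Kn^\omega+Kn^2b^\omega)$ operations, where $b=\max_r\max(M_r,N_r)$.*

*Proof.* See section 5. ∎

With ordinary matrix multiplication, the total cost is $\widetilde O(Kn^3)$ whenever $b\le n^{1/3}$. For the Gaussian cores used in the simulations of [10], large blocks are no obstacle if there are enough slices. Put

$$\rho=\max_r\frac{M_r+N_r+\log n}{\min(M_r,N_r)}.$$

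**THEOREM 2.5.** *There is an absolute constant $c$ with the following property. Let the cores have independent standard complex Gaussian entries, and let $K\ge c\rho^2$. With probability at least $1-1/n$, the following holds for all nonsingular $A$ and $B$. Given $\mathcal T$, a bound $\kappa\ge\operatorname{cond}(A)\operatorname{cond}(B)$ and $0<\varepsilon<1/2$, one can compute all terms of (1.1) with relative error at most $\varepsilon$, using*

$$\widetilde O\big(K\,n^{\omega+c\rho/\sqrt K}\log(\kappa/\varepsilon)\big)$$

*operations and the EVDs of Theorem 2.4. The terms are returned in factored form.*

*Proof.* See section 6. ∎

If the $\mu_r$ and $1/\mu_r$ are bounded and all block dimensions are at least $\log n$, then $\rho$ is bounded. A number of slices independent of $n$ then brings the exponent as close to $\omega$ as desired.

### 2.3. Implementation

System (2.1) can have on the order of $n^2$ unknowns, and it is never formed. To a letter $e$ we attach the linear relation

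$$\mathsf R_e=\{(x,y):\ T_1x-T_2y\in\operatorname{col}[T_3\ \dots\ T_{e+1}]\}\subseteq\mathbb C^J\times\mathbb C^J.$$

For a concatenation of words, we put

$$\mathsf R_{w'w''}=\{(x,y):\ (x,z)\in\mathsf R_{w'}\text{ and }(z,y)\in\mathsf R_{w''}\text{ for some }z\}.$$

A relation is stored as a pencil, that is, as a system $Fx=Gy$ with at most $2J$ rows. To compose $F'x=G'z$ with $F''z=G''y$, let the rows of $[L'\ L'']$ span the solutions of $L'G'=L''F''$. The composite is $L'F'x=L''G''y$, from which dependent rows are removed. One composition costs $O(n^\omega)$.

The graph of $\Theta$ is the relation of the Christoffel word $e_1\dots e_q$. Euclid's algorithm builds this word with $O(\log q)$ concatenations. For $\mu=13/8$, for instance, it passes through $3/2$, $5/3$ and $8/5$.

## 3. Proof of Theorem 2.1

The first lemma contains all the computations with chains that we use.

**LEMMA 3.1.** *Let $\mu=p/q\in[1,K-1]$ and $\ell=2^jq$. Each of the following can be computed in $O((K+\log\ell)n^\omega)$ operations:*

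1. *the space of pairs $(x_0,x_\ell)$ of endpoints of $\mu$-chains of length $\ell$;*
2. *the span of all vectors of all such chains with $x_0=0$;*
3. *the chains starting at up to $J/q$ given vectors, provided that $\ell=q$ and each $x_0$ starts exactly one chain.*

*Proof.* 1. Write $w(\mu)=e_1\dots e_q$. Suppose that $p''q'-p'q''=1$, $p=p'+p''$ and $q=q'+q''$, with $q',q''\ge1$. Then

$$w(p/q)=w(p''/q'')\,w(p'/q').\tag{3.1}$$

Indeed, for $0\le t\le q''$ and $0\le s\le q'$,

$$t\mu=\frac{tp''}{q''}-\frac{t}{qq''},\qquad (q''+s)\mu=p''+\frac{sp'}{q'}-\frac{q'-s}{qq'}.$$

The subtracted terms are smaller than $1/q''$ and $1/q'$, respectively, so they do not change the ceilings.

If $q>1$, start from the interval $[\lfloor\mu\rfloor,\lceil\mu\rceil]$ and repeatedly replace an endpoint by the mediant, keeping $\mu$ in the interval, until $\mu$ is reached. By (3.1), $a$ successive replacements of the same endpoint produce a word $(w'')^aw'$ or $w''(w')^a$. Repeated squaring builds it with $O(1+\log a)$ concatenations. The numbers $a$ are bounded by the successive partial quotients of $\mu-\lfloor\mu\rfloor$. There are $O(\log q)$ of these, and their product is at most $q$.

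After $j$ further squarings we have a list of $O(1+\log\ell)$ words that ends with $e_1\dots e_\ell$. Each word is a letter or the concatenation of two earlier words. The relations of the letters cost $O(Kn^\omega)$, and every other relation costs $O(n^\omega)$. This proves item 1.

2. Expand the last word into its parse tree. An occurrence of a word $w$ in this tree covers a time interval $[s,t]$. Consider the space of pairs $(x_s,x_t)$ from chains with $x_0=0$, and let $\mathsf E_w\subseteq\mathsf R_w$ be the sum of these spaces over all occurrences of $w$. For the last word, $\mathsf E_w=\{(0,y)\in\mathsf R_w\}$.

Process the list backwards. For $w=w'w''$, compute

$$\{(x,z,y):\ (x,y)\in\mathsf E_w,\ (x,z)\in\mathsf R_{w'},\ (z,y)\in\mathsf R_{w''}\},$$

and add its projections $(x,z)$ and $(z,y)$ to $\mathsf E_{w'}$ and $\mathsf E_{w''}$. This is correct for one occurrence, because a part of a chain may be replaced by any part with the same endpoints. It is also correct for the sum over occurrences. Indeed, $(x,z,y)\mapsto(x,y)$ maps the triples satisfying the last two conditions onto $\mathsf R_w$, and preimages under a surjective linear map respect sums. Each word costs $O(n^\omega)$. The required span is the sum of the second projections of the spaces $\mathsf E_e$ of the letters.

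3. Process the list backwards again, now storing the actual endpoints for each occurrence and each starting vector. Distinct occurrences of a word cover disjoint sets of steps, so a word carries at most $q\cdot J/q=J$ pairs. Its midpoints $z$ solve one linear system with at most $J$ right-hand sides. They are unique because the chains are unique. ∎

**LEMMA 3.2.** *If $\mu=I/J$ and system (2.1) with $\ell=q$ is nonsingular, then $\operatorname{rank}\Theta\le g$.*

*Proof.* For $q=1$ we have $g=J$. Otherwise choose $1\le s<q$ with $sp\equiv1\pmod q$, so that $q\lceil s\mu\rceil-sp=q-1$. The equations with $t>s$ are linearly independent. They involve only $x_s$ and the unknowns of later steps, so their solution space has dimension

$$(1+p-\lceil s\mu\rceil)J-(q-s)I=g.$$

The range of $\Theta$ lies in a projection of this space. ∎

*Proof of Theorem 2.1.* 1. A square system is nonsingular if its homogeneous version has only the zero solution. For (2.1) this means that every chain with $x_0=0$ vanishes and that $[T_3\ \dots\ T_{\lceil\mu\rceil+1}]$ has full column rank. Lemma 3.1 tests the first condition and computes $\Theta$ and all $X_t$. The remaining work costs $O(Kn^\omega)$.

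2. Let $PT_k=T_k'Q$ for all $k$. Multiplying (2.1) by $P$ shows that $Q$ maps chains of $\mathcal T$ to chains of $\mathcal T'$. Hence $Q\Theta=\Theta'Q$, and so $QX_0=X_0'Z$ for some $Z$. Uniqueness of chains gives $QX_t=X_t'Z$ and then $PT_kX_t=T_k'X_t'Z$. Thus $(P,Q)$ has the stated form. For a pair of this form, $PT_k=T_k'Q$ is equivalent to $(I_p\otimes Z)C_k=C_k'(I_q\otimes Z)$.

3. Take $\mathcal T'=\mathcal T$ in item 2. Since $Q$ commutes with $\Theta$ and the eigenvalues are distinct, $Z$ is diagonal. A diagonal matrix commutes with all $C_k^{ij}$ if and only if its diagonal is constant on each component. Therefore $\dim\operatorname{Hom}(\mathcal T,\mathcal T)$ equals the number of components. Sorting the rows and columns of the $C_k$ by component makes these matrices block diagonal, with that number of blocks. Hence (1.2) holds. ∎

## 4. Proofs of Theorem 2.2 and Corollary 2.3

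All our generic statements about chains come from one family of tensors, for which the chains can be described completely.

**LEMMA 4.1.** *Let $\mu=p/q\in[1,K-1]$, and consider $\mu$-chains of $M\times N\times K$ tensors.*

1. *If $(M,N)=(dp,dq)$, there is a regular tensor for which $\Theta$ has any $d$ prescribed nonzero eigenvalues.*
2. *If $\mu\notin\mathbb Z$ and $M\ge\mu N$, then, for a generic tensor, every chain with $x_0=0$ whose length is a multiple of $q$ vanishes.*
3. *If $\mu\notin\mathbb Z$, $M<\mu N$ and $\ell\ge(N+1)q$, then, for a generic tensor, the vectors of the chains of length $\ell$ with $x_0=0$ span $\mathbb C^N$.*

*Proof.* Put $f=\lfloor\mu\rfloor$. Deleting a row from all slices can only enlarge the set of chains. We may therefore assume $fN\le M\le(f+1)N$ in items 2 and 3, and this is automatic in item 1. Put $\beta=M-fN$ and $\alpha=N-\beta$.

*The model.* Let $v_0,\dots,v_{N-1}$ be the standard basis of $\mathbb C^N$. Write $\mathbb C^M$ as the direct sum of $f-1$ copies of $\mathbb C^N$ and a space with basis $u_0,\dots,u_{N+\beta-1}$. Set $u_i=0$ for $i<0$. Let $T_3,\dots,T_{f+1}$ be the inclusions of the $f-1$ copies. For nonzero numbers $\lambda_j$, define

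$$T_1v_j=\lambda_ju_j,\qquad T_2v_j=u_{j+\beta},\qquad T_{f+2}v_j=u_{j+\beta}-u_{j-\alpha}.$$

The last formula is omitted if $\mu$ is an integer. All other slices are zero.

The matrices $[T_3\ \dots\ T_{e_t+1}]$ have full column rank, so the $z_{t,k}$ are determined by the $x_t$ and can be eliminated. Write $x(j)$ for the $j$th coordinate of $x$, and read terms with an index outside $[0,N)$ as zero. The remaining equations are

$$\begin{aligned}x_t(j-\beta)&=\lambda_jx_{t-1}(j),&&0\le j<N+\beta,&&\text{if }e_t=f,\\ x_t(j+\alpha)&=\lambda_jx_{t-1}(j),&&0\le j<\beta,&&\text{if }e_t=f+1.\end{aligned}\tag{4.1}$$

The total shift of the index after $t$ steps is

$$h_t=N\lceil t\mu\rceil-tM=N\eta_t+t(\mu N-M),\qquad \eta_t=\lceil t\mu\rceil-t\mu.\tag{4.2}$$

In each period, $\eta_t$ takes each of the values $0,1/q,\dots,(q-1)/q$ once.

Say that *particle* $i\in\mathbb Z$ has position $i+h_t$ at time $t$. A *run* is a maximal interval of times during which a given particle lies in $[0,N)$. Every unknown $x_t(j)$ belongs to exactly one run. Within a run, (4.1) links consecutive unknowns by nonzero factors. Each of the other equations, including the prescription of $x_0$, fixes a single unknown. We call such an equation a *pin*. A run has one pin for each of the following events:

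- (a) it contains the time $0$;
- (b) the particle enters it from a position $\ge N$;
- (c) the particle leaves it for a position $<0$.

Entering from below or leaving upwards imposes no equation. Consequently, the system has full column rank if every run has at least one pin. It has full row rank if every run has at most one.

*Case $M\ge\mu N$.* Take $\ell=q$. If a run has neither pin (a) nor pin (b), its particle has a negative position at the time $s$ just before the run. By (4.2), $h_t-h_s<N$ for $t\ge s$, so the particle cannot leave upwards. Also $h_q\le h_s$, so its position at time $q$ is negative. The run therefore has pin (c). Thus the system has full column rank for the model, and hence for a generic tensor. Applying this period by period proves item 2.

*Case $(M,N)=(dp,dq)$.* By the previous case, the square system is nonsingular. The numbers $h_1,\dots,h_q$ are a permutation of $0,d,\dots,(q-1)d$, and $h_q=0$. The particles that stay in $[0,N)$ throughout are therefore $0,\dots,d-1$. Any other run that contains the time $q$ is pinned to zero. Taking $\lambda_j=1$ for $j\ge d$, we obtain

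$$\Theta=\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1},0,\dots,0).$$

The chain starting at $v_i$, $i<d$, has $x_t=\lambda_iv_{i+h_t}$ for $1\le t\le q$. Hence $X$ is a scaled permutation matrix.

The columns of $Y$ with $k\le f+1$ span the $f-1$ copies of $\mathbb C^N$ and $u_\beta,\dots,u_{N+\beta-1}$. There are $d(p-fq)=\beta$ further columns. They are nonzero multiples of $T_{f+2}v_j$ for distinct positions $j$ reached by a shift of $+\alpha$, that is, for $j=\alpha,\dots,N-1$. They supply $u_0,\dots,u_{\beta-1}$. Thus $Y$ is nonsingular, which proves item 1.

*Case $M<\mu N$.* Now $h_t\ge0$, and $h_t-h_s>-N$ for $t\ge s$. Hence a run with pin (a) or (b) cannot have pin (c). Pins (a) and (b) exclude each other, so the system has full row rank.

Fix $0\le j<N$, and choose $t$ with $Nq<t\le(N+1)q$ and $0\le j-N\eta_t<N/q$. The particle that is at $j$ at time $t$ has position

$$(j-N\eta_t)+N\eta_s+(s-t)(\mu N-M)$$

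at time $s$. This is nonnegative for $s\ge t$ and smaller than $N$ for $s\le t$. It is negative for $s=0$, because $\mu N-M\ge1/q$. The run through $x_t(j)$ thus has no pin, and there is a chain with $x_0=0$ and $x_t=v_j$.

This proves the spanning property for the model. Since the system has full row rank there, its null space has a basis that depends rationally on the tensor and is defined at the model. Spanning is the nonvanishing of a minor formed from this basis. It therefore holds generically, which proves item 3. ∎

The next lemma collects the standard properties of reflections [3]. We allow a reflected tensor to have no columns.

**LEMMA 4.2.** *Assume that the tensors being reflected have mode-1 unfoldings of full row rank.*

1. *$\operatorname{Hom}(\mathcal T,\mathcal T')\cong\operatorname{Hom}(\mathcal T^\sharp,\mathcal T'^\sharp)$. Two tensors are equivalent if and only if their reflections are.*
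2. *If $\mathcal T$ has decomposition (1.1), then $\mathcal T^\sharp$ has a decomposition with cores $\mathcal D_r^\sharp$ of shape $1/(K-\mu_r)$ and with $V_r^\sharp=W_r$.*
3. *A property that is invariant under equivalence and holds for generic cores of the reflected sizes holds for the reflections of generic cores.*

*Proof.* Let $S$ and $S'$ be the null spaces of the two unfoldings. Both spaces in item 1 are naturally isomorphic to $\{Q:(I_K\otimes Q)S\subseteq S'\}$. In both, equivalences correspond to nonsingular $Q$ with $(I_K\otimes Q)S=S'$.

Item 2 holds because $S$ is the direct sum of its intersections with the spaces $W_r^K$.

A property as in item 3 depends only on the null spaces of the unfolded cores. It holds on a dense Zariski open subset of the corresponding product of Grassmannians. Every point of this product comes from some cores, so the preimage of the subset is nonempty and open. ∎

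To undo a reflection, take bases of the spaces $W_r=V_r^\sharp$, multiply them by all $T_k$, order the resulting columns by $r$, and select pivot columns. This gives bases of the $V_r$ in $O(Kn^\omega)$ operations.

*Proof of Theorem 2.2.* Condition (2.4) says that $I^2+J^2<KIJ$, and it implies $K\ge3$. A reflection replaces $(I,J)$ by $(J,KJ-I)$. It preserves $I^2+J^2-KIJ$ and $\gcd(I,J)$. If $\mu>K-1$, it at least halves $I$, and the new shape is finite and greater than $1$. Hence steps 1 and 6 cost $O(Kn^\omega)$ in total. By Lemma 4.2, we may assume $1\le\mu\le K-1$.

The chains of $\mathcal T$ are sums of chains in the spaces $W_r$. Choose the cores as in Lemma 4.1, item 1, with all $g=\sum\gcd(M_r,N_r)$ eigenvalues distinct. Then $\mathcal T$ satisfies the hypotheses of Theorem 2.1, item 3.

These hypotheses persist for generic cores. Indeed, they do not depend on $A$ and $B$. Take $X_0=\Theta G$, with a fixed $J\times g$ matrix $G$ that is suitable for the example. Then the determinant of (2.1), $\det X$, $\det Y$ and the discriminant of $\det(\lambda I_J-\Theta)/\lambda^{J-g}$ are rational functions of the cores. None of them vanishes in the example.

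Condition (1.3) now holds, so generic cores satisfy (1.2), and the decomposition is unique. The projectors of (1.1) and those of the computed decomposition are both the minimal idempotents of the algebra $\operatorname{Hom}(\mathcal T,\mathcal T)\cong\mathbb C^R$. The two decompositions therefore coincide. Theorem 2.1 gives the cost.

Finally, let $K\ge3$ and suppose that (2.4) fails. The equation $\mu+1/\mu=K$ has no rational root, so $K<\mu+1/\mu$. Then $M_1M_2+N_1N_2>KM_1N_2$, and there is a nonzero pair with $PD_{2,k}=D_{1,k}Q$ for all $k$. The unfoldings of the cores have full rank, so these products are not all zero. Replacing $A_2$ by $A_2+A_1P$ and $B_1^{\mathrm T}$ by $B_1^{\mathrm T}-QB_2^{\mathrm T}$ gives a different decomposition. ∎

*Proof of Corollary 2.3.* Apply steps 1–4 to both tensors. They succeed for the generic tensor, by the preceding proof with $R=1$. If they fail for the second tensor, or give different eigenvalues, the tensors are not equivalent. Otherwise order the eigenvalues in the same way. The matrix $Z$ in Theorem 2.1, item 2, must then be diagonal. Its entries are determined up to a common factor along a spanning tree of the graph. Checking that this candidate is nonsingular and satisfies all the equations costs $O(Kn^2)$. ∎

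## 5. Proof of Theorem 2.4

By a *filtration* we mean the subspaces $W_1\oplus\dots\oplus W_r$ and $V_1\oplus\dots\oplus V_r$, $r=1,\dots,R$, for some ordering of the terms. Orthonormal bases adapted to a filtration give the matrices $U_2$ and $U_1$. Filtrations can be obtained in three ways.

- Suppose that the sums of the $W_r$ and of the $V_r$ over some set of indices are known. The slices then induce a restricted tensor and a quotient tensor. Their cores are those inside and outside the set, respectively. Filtrations of these two *pieces* give a filtration of $\mathcal T$.
- A filtration of the transposed tensor gives one of $\mathcal T$, by taking annihilators.
- A filtration of $\mathcal T^\sharp$ gives one of $\mathcal T$, by the procedure that follows Lemma 4.2.

Condition (1.2) passes to pieces, transposes and reflections.

One degenerate core can arise from a reflection. If $y\neq0$ and $y^{\mathrm T}D_{r,k}=0$ for all $k$, then $(xy^{\mathrm T},0)\in\operatorname{Hom}(\mathcal D_r,\mathcal D_r)$ for every $x$. By (1.2), this forces $(M_r,N_r)=(1,0)$, and there is at most one such core. We give it the shape $\infty$. It can be split off as a quotient, since $\operatorname{col}[T_1\ \dots\ T_K]$ is the sum of the other $V_r$.

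*Proof of item 1.* Keep $n$ fixed at its original value. Let $\Gamma$ be the set of odd multiples of $1/(4n^2)$ in $(1,K-1)$. For $\mu=p/q\in\Gamma$, take $\ell=2^jq$ with $n<2^j\le2n$. By Lemma 4.1, items 2 and 3, the vectors of the $\mu$-chains of length $\ell$ with $x_0=0$ span

$$\bigoplus_{\mu_r<\mu}W_r.\tag{5.1}$$

Lemma 3.1 computes this space, and its images under the slices span $\bigoplus_{\mu_r<\mu}V_r$. Thus a piece with dimensions at most $m$ can be split at $\mu$ in $O((K+\log n)m^\omega)$ operations.

Split at the median of $\Gamma$, and continue by bisection on the nonempty pieces. There are $O(\log(Kn))$ levels. The dimensions of the pieces on one level add up to at most $I$ and $J$, so the cost is $\widetilde O(Kn^\omega)$.

Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. The final pieces are therefore of three kinds.

(i) All cores have one shape in $(1,K-1)$. We apply Theorem 2.2.

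(ii) All shapes are at most $1$. If the piece is square, they all equal $1$, and we apply Theorem 2.2. Otherwise we transpose the piece and start the procedure again.

(iii) All shapes are at least $K-1$. We split off the core of shape $\infty$, if present, reflect the remainder, and start the procedure again.

There is at most one piece of kind (ii) and one of kind (iii). After any restart, all shapes are at least $1$, so no further transposition occurs. Each reflection in (iii) at least halves the larger dimension. Hence the procedure ends, and its total cost is $\widetilde O(Kn^\omega)$.

Only finitely many generic conditions are used, and Lemma 4.2 transfers them to the original cores. Reflections preserve $\gcd(M_r,N_r)$, and this quantity is additive over cores of one shape. This gives the bound on the orders of the EVDs.

*Proof of item 2.* Put $\widehat T_k=U_1^{\mathrm H}T_kU_2$, and let $E_k=\operatorname{blockdiag}(E_{1,k},\dots,E_{R,k})$ be its block diagonal part. The matrices $U_1^{\mathrm H}A$ and $B^{\mathrm T}U_2$ are block upper triangular. Hence

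$$\widehat T_k=\widehat AE_k\widehat B,\tag{5.2}$$

where $\widehat A$ and $\widehat B$ are block upper triangular with identity diagonal blocks. It remains to find them.

Divide the terms into two consecutive halves, and denote the resulting blocks by superscripts. Compute $\widehat A^{11},\widehat B^{11},\widehat A^{22},\widehat B^{22}$ recursively. By (5.2), the matrices $P=(\widehat A^{11})^{-1}\widehat A^{12}$ and $Q=\widehat B^{12}(\widehat B^{22})^{-1}$ satisfy

$$PE_k^{22}+E_k^{11}Q=(\widehat A^{11})^{-1}\widehat T_k^{12}(\widehat B^{22})^{-1}=:F_k.\tag{5.3}$$

This splits into one system for each $r$ in the first half and $s$ in the second:

$$P_{rs}E_{s,k}+E_{r,k}Q_{rs}=F_{rs,k},\qquad k=1,\dots,K.\tag{5.4}$$

By (1.2), its solution is unique. It has at most $2b^2$ unknowns, so conjugate gradients on the normal equations solve it in at most $2b^2$ iterations.

One iteration for all pairs on a level of the recursion consists of products of dense matrices with block diagonal ones. Grouping consecutive blocks into blocks of size $O(b)$, we can do this in $O(Kn^2b^{\omega-2})$ operations. The other work on a level costs $O(Kn^\omega)$, and there are $\lceil\log_2R\rceil$ levels. ∎

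## 6. Proof of Theorem 2.5

For Gaussian cores, the systems (5.4) are well conditioned in the original bases of the cores. These bases are unknown, but scaling recovers them well enough. Two lemmas make this precise.

**LEMMA 6.1.** *There is an absolute constant $c_0$ such that, if $\delta:=c_0\rho/\sqrt K\le1$, then with probability at least $1-1/n$ the following bounds hold for all $r,s$ and all $Z\in\mathbb C^{N_r\times N_s}$:*

$$\Big\|\frac1{KN_r}\sum_kD_{r,k}D_{r,k}^{\mathrm H}-I_{M_r}\Big\|\le\delta,\qquad\Big\|\frac1{KM_r}\sum_kD_{r,k}^{\mathrm H}D_{r,k}-I_{N_r}\Big\|\le\delta,\tag{6.1}$$

$$\Big\|\sum_k\big(D_{r,k}ZD_{s,k}^{\mathrm H}-\mathbb E\,D_{r,k}ZD_{s,k}^{\mathrm H}\big)\Big\|_F\le\delta K\sqrt{M_rN_s}\,\|Z\|_F.\tag{6.2}$$

*Proof.* With probability at least $1-2e^{-t^2}$, the singular values of an $a\times a'$ standard Gaussian matrix, $a\le a'$, lie within $O(\sqrt a+t)$ of $\sqrt{a'}$ [23, Theorem 4.6.1; the same proof applies over $\mathbb C$]. Applied to the unfoldings, this gives each bound in (6.1) with failure probability at most $n^{-5}$.

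The map in (6.2) has the matrix $S=\sum_k(G_k-\mathbb EG_k)$, where $G_k=\overline{D_{s,k}}\otimes D_{r,k}$. Expand $\mathbb E\operatorname{tr}(SS^{\mathrm H})^m$ by Wick's formula. There are $2m$ centered quadratic factors, and centering removes the pairings that join the two entries of one factor. Each remaining pairing arranges the factors into cycles of length at least two, so it has at most $m$ cycles. The slice index is constant on a cycle. The pairing therefore contributes at most $K^m$ times its contribution for $K=1$. All contributions are nonnegative, so restoring the omitted pairings gives

$$\mathbb E\|S\|^{2m}\le K^m\,\mathbb E\operatorname{tr}(G_1G_1^{\mathrm H})^m\le K^mn^2\,\mathbb E\big(\|D_{r,1}\|\|D_{s,1}\|\big)^{2m}.$$

Take $m=\lceil\log n\rceil$. The singular value bound gives

$$(\mathbb E\|D_{r,1}\|^{4m})^{1/(4m)}=O\big(\sqrt{M_r+N_r+m}\big)=O\big(\sqrt{\rho\min(M_r,N_r)}\big).$$

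By the Cauchy–Schwarz and Markov inequalities, $\|S\|=O(\rho\sqrt{KM_rN_s})$ with failure probability at most $n^{-5}$. A union bound over at most $3n^2$ events completes the proof. ∎

**LEMMA 6.2.** *Let an $M\times N\times K$ core with slices $D_k$ satisfy (6.1), and (6.2) for $r=s$, with $\delta\le1/48$. Suppose that $E_k=PD_kQ$ is given, where $P$ and $Q$ are nonsingular and $\operatorname{cond}(Q)\le\kappa$. In $O(K\max(M,N)^\omega\log(n\kappa))$ operations one can find $F$ and $G$ such that $FP$ and $QG$ have condition numbers $O(n^{4\delta})$.*

*Proof.* Starting from $S_0=I_N$, put

$$S_{t+1}=\Big(\sum_kE_kS_tE_k^{\mathrm H}\Big)^{-1}\ \ (t\text{ even}),\qquad S_{t+1}=\Big(\sum_kE_k^{\mathrm H}S_tE_k\Big)^{-1}\ \ (t\text{ odd}).$$

Let $Z_t=QS_tQ^{\mathrm H}$ for even $t$ and $Z_t=P^{\mathrm H}S_tP$ for odd $t$. After rescaling the $Z_t$ by positive numbers, we have $Z_{t+1}=\Phi(Z_t)^{-1}$. Here $\Phi(Z)$ is alternately $(KN)^{-1}\sum D_kZD_k^{\mathrm H}$ and $(KM)^{-1}\sum D_k^{\mathrm H}ZD_k$.

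Write $\mathbb 1$ for an identity matrix, $\tau$ for the trace divided by the order, and $|Z|=\tau(Z^{\mathrm H}Z)^{1/2}$. Put $\gamma=4\delta\le1/12$. Call a positive linear map $\Psi$ *mixing* if

$$\|\Psi(\mathbb 1)\|\le1+\gamma,\qquad|\Psi(Z)-\tau(Z)\mathbb 1|\le\gamma|Z|\quad\text{for all }Z.$$

By (6.1) and (6.2), both maps $\Phi$ satisfy these bounds with $\delta$ in place of $\gamma$; for the second map, take adjoints in (6.2). The map $\widetilde\Phi(Z)=\Phi(\mathbb 1)^{-1}\Phi(Z)\Phi(\mathbb 1)^{-1}$ is also mixing. Indeed, $\|\widetilde\Phi(\mathbb 1)\|\le(1-\delta)^{-1}$, and

$$|\widetilde\Phi(Z)-\Phi(Z)|\le\big((1-\delta)^{-2}-1\big)(1+\delta)|Z|\le3\delta|Z|.$$

Apply the completely positive map $\Phi$ blockwise to $\begin{bmatrix}Z_t&\mathbb 1\\\mathbb 1&Z_t^{-1}\end{bmatrix}\succeq0$ and take a Schur complement. This gives the first of the relations

$$Z_{t+1}\preceq\widetilde\Phi(Z_t^{-1}),\qquad Z_{t+1}^{-1}=\Phi(Z_t).\tag{6.3}$$

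*Step 1.* Let $\pi_t=|Z_t|\,|Z_t^{-1}|$. The map $Z\mapsto2\tau(Z)\mathbb 1-Z$ is an isometry for $|\cdot|$. Pairing the image of $Z_t$ with $Z_t^{-1}$ gives $2\tau(Z_t)\tau(Z_t^{-1})-1\le\pi_t$. Hence, by (6.3),

$$\pi_{t+1}\le\big(\tau(Z_t^{-1})+\gamma|Z_t^{-1}|\big)\big(\tau(Z_t)+\gamma|Z_t|\big)\le\frac{1+\pi_t}2+3\gamma\pi_t\le\frac12+\frac34\pi_t.$$

Since $\pi_0\le\kappa^2$, we have $\pi_t\le3$ for all $t\ge t_0$, where $t_0=O(1+\log\kappa)$.

*Step 2.* Let $\Psi_1,\dots,\Psi_j$ be mixing, with $j=\lceil\log n\rceil$. Put $L_0=Z$ and $L_i=\Psi_i(L_{i-1})-\tau(L_{i-1})\mathbb 1$. Then $|L_i|\le\gamma^i|Z|$, and

$$\Psi_j\cdots\Psi_1(Z)=L_j+\sum_{i=1}^j\tau(L_{i-1})\,\Psi_j\cdots\Psi_{i+1}(\mathbb 1).$$

We have $\|L_j\|\le\sqrt n\,\gamma^j|Z|\le|Z|$. By positivity, $\|\Psi_j\cdots\Psi_{i+1}(\mathbb 1)\|\le(1+\gamma)^j$. The spectral norm of the left-hand side is therefore at most $3(1+\gamma)^j|Z|$.

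Iterating (6.3) bounds $Z_{t+j}$ and $Z_{t+j}^{-1}$ by two such expressions, one with $Z=Z_t$ and one with $Z=Z_t^{-1}$. Thus, for $t\ge t_0$,

$$\operatorname{cond}(Z_{t+j})\le9(1+\gamma)^{2j}\pi_t=O(n^{8\delta}).$$

For an even $t\ge t_0+j$, take Cholesky factorizations $S_t=GG^{\mathrm H}$ and $S_{t+1}=F^{\mathrm H}F$. Then $\operatorname{cond}(QG)^2=\operatorname{cond}(Z_t)$ and $\operatorname{cond}(FP)^2=\operatorname{cond}(Z_{t+1})$. ∎

*Proof of Theorem 2.5.* For large enough $c$, condition (1.3) holds and $\delta\le1/48$. The cores are almost surely generic. Assume the bounds of Lemma 6.1, which involve only the cores.

Scale so that $\|\mathcal T\|_F=\|A\|=1$, and compute the triangular form of Theorem 2.4. The diagonal blocks of $U_1^{\mathrm H}A$ and $B^{\mathrm T}U_2$ have condition numbers at most $\kappa$. We can thus apply Lemma 6.2 to each diagonal block of the tensor. Multiply the corresponding block row by $F$ and the block column by $G$. Scale these matrices so that $\|F\|=1$ and the new core has squared Frobenius norm $KM_rN_r$.

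The form (5.2) is retained. By (6.1), $\|\mathcal D_r\|_F^2$ is within a factor $1\pm\delta$ of $KM_rN_r$. We can therefore write $E_{r,k}=P_rD_{r,k}Q_r$, where $P_r$, $Q_r$ and their inverses have norms $O(n^{O(\delta)})$.

For $r\ne s$, expanding the squares and using (6.1) and (6.2) shows that

$$\sum_k\|PD_{s,k}+D_{r,k}Q\|_F^2$$

is within a factor $1\pm2\delta$ of $K(N_s\|P\|_F^2+M_r\|Q\|_F^2)$. Moreover,

$$PE_{s,k}+E_{r,k}Q=P_r\big[(P_r^{-1}PP_s)D_{s,k}+D_{r,k}(Q_rQQ_s^{-1})\big]Q_s.$$

In the unknowns $\sqrt{N_s}P_{rs}$ and $\sqrt{M_r}Q_{rs}$, system (5.3) thus has condition number $O(n^{O(\delta)})$. Conjugate gradients find its least squares solution to relative accuracy $\varepsilon'$ in $O(n^{O(\delta)}\log(n/\varepsilon'))$ iterations. One iteration on a whole level of the recursion costs $O(Kn^\omega)$.

It remains to choose $\varepsilon'$. The scaling matrices, $\widehat A$, $\widehat B$ and their inverses have norms at most $(Kn\kappa)^{O(1)}$. By triangularity, so do the diagonal sub-blocks of $\widehat A$ and $\widehat B$ used in the recursion, and their inverses. One level consists of inversions of these sub-blocks, a bounded number of successive products, and the least squares solution of (5.3). It is therefore Lipschitz with constant $(Kn\kappa)^{O(1)}$ within distance $(Kn\kappa)^{-O(1)}$ of the exact data.

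There are $O(\log n)$ levels, and each term of (1.1) has norm at least $(Kn\kappa)^{-O(1)}$. Hence $\varepsilon'=\varepsilon(Kn\kappa)^{-O(\log n)}$ suffices. Since $\delta=c_0\rho/\sqrt K$, this gives the stated cost. ∎

## 7. Conclusion

We attached an eigenvalue problem of order $\gcd(I,J)$ to three or more rectangular slices and formed it with logarithmically many products of pencils. For generic cores of equal shape that satisfy (2.4), this gives the BTD at essentially the cost of a GEVD. For generic cores of different shapes that satisfy (1.2), it gives the block sizes and the cores at that cost. The factor matrices then follow in near-cubic time if the blocks are small. For Gaussian cores and enough slices, they can be approximated with an exponent close to $\omega$ for blocks of any size.

Two questions remain open here. First, we have no exact near-cubic algorithm for the factor matrices when large generic blocks have different shapes. For $K=3$ and blocks of sizes $N\times N$ and $2N\times N$, eliminating $P$ from (5.4) leaves a three-term Sylvester equation with generic coefficients. No cubic direct method is known for such equations; see [21]. Second, we have not analyzed noise or rounding errors, and we report no numerical experiments. Pencil-based methods can be unstable already for rank-1 terms [1], so the output may need refinement by optimization in practice.
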